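\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wref}{w_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Stochastic mirror descent never overfits:\\ a proof by one moment recursion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of \citet{tel22} that stochastic mirror descent (MD), run without projections on a quadratically-bounded loss and Markovian data, has small excess risk with high probability.
The original proof uses (a) a coupling with a second, projected run of MD, and (b) a concentration inequality for dependent data, built from interleaved martingales.
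Neither is needed.
The regret bound of MD, shifted by a constant, changes by only a small fraction of itself in each step.
Its moments therefore satisfy a scalar recursion, and Markov's inequality finishes the proof.
The step size and constants are unchanged, the failure probability improves by a factor of the mixing time, and step sizes independent of the confidence level are also covered.
The companion theorem for realizable data is shown to need a correction, and its corrected form also receives a short proof.
\end{abstract}

\section{Introduction}

This note concerns stochastic mirror descent,
\begin{equation}\label{eq:md}
  w_{j+1} := \operatorname*{arg\,min}\big\{\ip{\eta g_{j+1}}{w} + D_\psi(w,w_j) \ :\ w\in S\big\},
\end{equation}
where $g_{j+1}$ is a subgradient of the loss on the next example, $D_\psi$ is a Bregman divergence, and $S$ may be all of $\R^d$.
(Definitions are in Section~\ref{sec:notation}.)

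The aim is to show that the average risk of the iterates is, with high probability, not much larger than that of a reference solution $\wref$.
There are two obstacles: the noise grows with the iterates, which nothing confines, and the examples are dependent.
\citet{tel22} overcame each obstacle with its own construction.
The present proof removes both constructions.

\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{No localization.}
The original proof reruns MD inside a ball around $\wref$, applies concentration to that run, and shows by induction that the two runs coincide.
Later analyses of related problems also confine the iterates, using exit times \citep{gpp26}, bootstrapping \citep{cmz23}, or induction on a radius \citep{lo26}.
Here the noise is compared with a potential $V_j$ in place of a fixed radius.
The comparison holds on every sample path, so there is no ball, auxiliary run, or stopping time.

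\item \textbf{No concentration inequality.}
Following \citet{duchi12}, the original proof splits time into residue classes modulo the mixing time and applies Azuma's inequality to each class.
Replacing the coupling by an exit time would leave this step in place.
Here dependence is handled in expectation, where it takes one conditioning.
Carrying this out for $V_j^p$ with a large power $p$ gives the high probability bound.
The closest precedents are the moment bounds of \citet{bach14} for bounded unbiased gradients, and those of \citet{sy19} for stable linear recursions with Markov noise.
\end{enumerate}

The results are arranged as follows.

\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{Theorems~\ref{thm:general} and~\ref{thm:tail}: Markovian data.}
Section~\ref{sec:general} states the main theorem, which is the guarantee on general data from \citep[Section 3]{tel22}, and the stronger tail bound from which it follows.
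For this theorem, the proof answers the question in \citep[Section 5]{tel22} of whether the coupled sequence can be avoided.

\item \textbf{Theorem~\ref{thm:realizable}: realizable IID data.}
Section~\ref{sec:realizable} treats the $1/t$ rate of \citep[Section 2]{tel22}, whose printed statement omits a necessary term.
The main theorem does not depend on this section.
\end{enumerate}

Section~\ref{sec:open} discusses related work and open problems, and the appendices contain complete proofs.

\subsection{Notation}\label{sec:notation}

\paragraph{Loss functions.}
Fix a norm $\|\cdot\|$ on $\R^d$ with dual $\|\cdot\|_*$.
Examples $z=(x,y)$ lie in $\cZ:=\{(x,y):\max\{\|x\|_*,|y|\}\le1\}$.
The loss $\ell(y,\hat y)\ge0$ is convex in $\hat y$, and $\ell_z(w):=\ell(y,\ip{x}{w})$.
Write $\ell'$ for a subgradient in $\hat y$.
The loss is \emph{$(C_1,C_2)$-quadratically-bounded} if always
\[
  |\ell'(y,\hat y)|\le C_1+C_2(|y|+|\hat y|),
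\]
in which case $C:=\max\{1,C_1,C_2\}$.
It is \emph{$\rho$-self-bounding} if always $\ell'(y,\hat y)^2\le2\rho\,\ell(y,\hat y)$.
(By monotonicity, each condition holds for all subgradients once it holds for one selection.)

\paragraph{Data and risks.}
The examples $z_1,\dots,z_t$ are adapted to a filtration $(\cF_j)_{j\ge0}$.
An \emph{approximate stationarity witness} $(\pi,\tau,\epsilon)$ consists of a distribution $\pi$ on $\cZ$, an integer $\tau\ge1$, and a number $\epsilon$ such that, for $0\le k\le t-\tau$, the law of $z_{k+\tau}$ given $\cF_k$ is almost surely within total variation distance $\epsilon$ of $\pi$.
Consequently, if $\phi$ is a bounded $\cF_k$-measurable random function on $\cZ$ with $\int\phi\,d\pi=0$, then
\begin{equation}\label{eq:mix}
  \Ex[\phi(z_{k+\tau})\mid\cF_k]\le 2\epsilon\sup_{z\in\cZ}|\phi(z)|.
\end{equation}
The risk is $\cR(w):=\int\ell_z(w)\,d\pi(z)$, and the excess risk is $\cE(w):=\cR(w)-\inf_{v\in\operatorname{dom}\psi}\cR(v)$.
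For IID data, $\pi$ is the common law, and $z_{j+1}$ is independent of $\cF_j$.

\paragraph{Mirror descent and the comparator.}
The mirror map $\psi$ is differentiable and $1$-strongly convex, so
\[
  D_\psi(v,w):=\psi(v)-\psi(w)-\ip{\nabla\psi(w)}{v-w}\ge\tfrac12\|v-w\|^2.
\]
The set $S$ is closed and convex, and $w_0,\wref\in S\cap\operatorname{dom}\psi$ are deterministic.
In \eqref{eq:md}, $\eta>0$, and $g_{j+1}\in\partial\ell_{z_{j+1}}(w_j)$ is $\cF_{j+1}$-measurable.
Throughout,
\[
  D_j:=D_\psi(\wref,w_j),\qquad
  B_w:=\max\big\{1,\ \mathbf 1[C_2>0]\,\|\wref\|,\ 4\sqrt{D_0}\big\},\qquad
  L:=\ln(1/\delta).
\]

\section{General case and proof scheme}\label{sec:general}

The main theorem is as follows.

\begin{theorem}[{\citealp[Section 3]{tel22}}]\label{thm:general}
Let $\ell$ be convex and $(C_1,C_2)$-quadratically-bounded, let the data have witness $(\pi,\tau,1/\sqrt t)$, and let $\cE(\wref)\le D_0/\sqrt t$.
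If $\delta\in(0,1/2]$ and $\eta\le1/(4096\,C\sqrt{t\tau L})$, then with probability at least $1-t\delta$, for all $1\le i\le t$,
\[
  \frac{D_i}{i\eta}+\frac1i\sum_{j<i}\cR(w_j)\le\frac{B_w^2}{8i\eta}+\cR(\wref).
\]
\end{theorem}

The original has the larger failure probability $t\tau\delta$, and leaves the range of $\delta$ implicit.
For $\delta>1/2$ it is vacuous unless $t=\tau=1$, and there some restriction is necessary, since $\delta\uparrow1$ would allow an arbitrarily long step.

Theorem~\ref{thm:general} is a special case of the next bound, in which $\eta$ need not depend on $\delta$.

\begin{theorem}\label{thm:tail}
Let the loss, the data, and $\wref$ be as in Theorem~\ref{thm:general}, and suppose $s:=4C\eta\sqrt{t\tau}\le1$.
For any $\delta\in(0,1)$, with probability at least $1-t\delta$, for all $1\le i\le t$,
\[
  D_i+\eta\sum_{j<i}\big[\cR(w_j)-\cR(\wref)\big]
  \le D_0+B_w^2\Big(e^{\,9s+33s^2+12s\sqrt L}-1\Big).
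\]
\end{theorem}

Thus a single step size of order $1/(C\sqrt{t\tau})$ serves every confidence level.
The price is a factor $e^{O(\sqrt L)}$, which grows more slowly than any positive power of $1/\delta$.

\subsection{Proof sketch: the moment recursion}

The proof has three steps. Put $a:=4C\eta$.

\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{Use the regret bound as the potential.}
The usual MD inequality bounds the left side of Theorem~\ref{thm:tail} by $D_0$ plus a sum of noise terms $\xi_j(z_{j+1})$ and squared gradients.
Let $V_i$ be this sum plus $B_w^2$.
Since $\wref$ is nearly optimal, $V_i$ dominates $B_w^2+\|w_i-\wref\|^2$ up to a constant, on every sample path.

\item \textbf{Measure the noise against the potential.}
Quadratic boundedness now gives $|\xi_j|=O(aV_j)$ and $|\xi_{j+1}-\xi_j|=O(a^2V_j)$, however far the iterates have moved.

\item \textbf{Take a power.}
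To first order, $V_{j+1}^p-V_j^p$ equals $pV_j^{p-1}\xi_j(z_{j+1})$.
The function $V_j^{p-1}\xi_j$ changes slowly with $j$, so it can be replaced by its value at time $j+1-\tau$, after which \eqref{eq:mix} applies.
Apart from the first $\tau-1$ steps, which are bounded directly, the running maximum of $\Ex V_j^p$ grows by a factor $1+O(pa/\sqrt t+\tau p^2a^2)$ per step.
Markov's inequality turns this into a tail bound.
\end{enumerate}

\section{Realizable case}\label{sec:realizable}

For self-bounding losses, the MD inequality bounds the distance to $\wref$ by the losses of $\wref$ alone.
Coupling is again unnecessary, and two Chernoff bounds suffice.

\begin{theorem}\label{thm:realizable}
Let $\ell$ be convex, $(C_1,C_2)$-quadratically-bounded, and $\rho$-self-bounding, and let the data be IID.
Suppose $\cR(\wref)\le\rho D_0/t$, $\ell_z(\wref)\le C_4$ almost surely, and $\eta\le1/(2\rho)$.
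For $\delta\in(0,1)$, put
\[
  B_r:=\max\big\{1,4\sqrt{D_0},\sqrt{64C_4L/\rho}\big\},\qquad
  M:=C_4+B_r\big(C_1+C_2(1+\|\wref\|+B_r)\big).
\]
With probability at least $1-2\delta$, for all $1\le i\le t$,
\[
  \frac{8D_i}{3i\eta}+\frac1i\sum_{j<i}\cR(w_j)\le\frac{B_r^2}{4i\eta}+\frac{10}3\cR(\wref)+\frac{8ML}{3i}.
\]
\end{theorem}

This implies the last displayed inequality in the proof of \citet[Appendix B.2]{tel22}, whose constant $C_5$ is at least $M/2$.
The statement printed in \citep[Section 2]{tel22} instead has failure probability $2t\delta$ and right side
\begin{equation}\label{eq:printed}
  \frac{2B^2}{i\eta}+\frac4\eta\cR(\wref),\qquad B^2:=\big(1+C_1+C_2(1+\|\wref\|)+C_4\big)B_r^2.
\end{equation}
The first two terms in Theorem~\ref{thm:realizable} sum to at most $B_r^2/(2i\eta)$, so \eqref{eq:printed} absorbs them.
The next example shows that the third term cannot be dropped.

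\subsection{Illustrative example: a long wait for informative data}

Take $S=\R$, $\psi(w)=w^2/2$, and the squared loss, so that $(C_1,C_2,\rho)=(0,1,1)$.
Let $y=0$, let $x$ be uniform on $\{0,1\}$, and choose
\[
  \wref=0,\qquad C_4=1,\qquad \eta=1/2,\qquad w_0=\sqrt t,\qquad \delta=e^{-t}.
\]
Then $\cR(\wref)=0$ and $B^2=192t$, so \eqref{eq:printed} equals $768$ at $i=t$.
With probability $2^{-t}$ every $x_j$ is zero, the iterates never move, and their average risk is $t/4$.
For $t>3072$ this exceeds $768$, while $2^{-t}>2t\delta$.
Hence the realizable bound is false in the form \eqref{eq:printed}.

\section{Further related work and open problems}\label{sec:open}

\paragraph{Moment methods.}
\citet[Proposition 3]{bach14} bounds all moments of squared distance plus scaled excess risk for unprojected SGD, by taking powers of the one-step inequality.
The potential $V_j$ follows that idea, but his gradients are bounded and conditionally unbiased, so neither obstacle above arises.
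\citet{sy19} combine powers of a Lyapunov function with conditioning one mixing time into the past, and rely on stability of the mean dynamics.
The time shift also appears in \citep{duchi12}.
The observation added here is that, for quadratically-bounded losses, the regret bound itself dominates both the noise and its rate of change.
No contraction is needed, because the resulting multiplicative growth is harmless over a horizon with $a^2t\tau\lesssim1$.

\paragraph{Other analyses.}
The use of the term $D_i$ to control the iterates, and the conditions on the loss and the comparator, are taken from \citet{tel22}.
\citet{liu23} avoid bounded domains through a weighted moment generating function, for unbiased subgaussian noise.
\citet{fjl26} analyze MD under a flexible dependence condition, in expectation and on a compact set.
\citet{lo26} prove high probability bounds for unprojected temporal difference learning (TD) using a Poisson equation, martingale concentration, and induction.

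\paragraph{Other settings.}
The TD, batch, and heavy-tailed results of \citet{tel22} are not re-proved here.
Lemma~\ref{lem:moments} does not refer to mirror descent, but it does need bounded relative increments.
Is there an equally short version for data with only a few moments?
Can the factor $e^{O(\sqrt L)}$ in Theorem~\ref{thm:tail} be made polynomial in $L$?

\appendix

\section{Technical preliminaries}

\subsection{Losses}

Define $G(w):=C(3B_w+\|w-\wref\|)$.
For $z\in\cZ$, every $g\in\partial\ell_z(w)$ has the form $\ell'(y,\ip xw)\,x$, so
\begin{equation}\label{eq:grad}
  \|g\|_*\le C_1+C_2\big(1+\|\wref\|+\|w-\wref\|\big)\le G(w).
\end{equation}
The subgradient inequalities at $w$ and at $v$ then give
\begin{equation}\label{eq:lip}
  |\ell_z(w)-\ell_z(v)|\le\max\{G(w),G(v)\}\,\|w-v\|.
\end{equation}
Integrating over $\pi$, the same bound holds for $\cR$.

\subsection{The moment recursion}

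The following lemma is the only place where the dependence between examples matters.

\begin{lemma}\label{lem:moments}
Let the data have witness $(\pi,\tau,1/\sqrt t)$, let $a\in(0,1]$, and put $s:=a\sqrt{t\tau}$.
For $0\le j\le t$, let $V_j>0$ and $\xi_j:\cZ\to\R$ be $\cF_j$-measurable, with $V_0$ deterministic and $\int\xi_j\,d\pi=0$.
Suppose that for all $j<t$ and $z\in\cZ$,
\begin{equation}\label{eq:hyp}
  |\xi_j(z)|\le3aV_j,\qquad
  |\xi_{j+1}(z)-\xi_j(z)|\le3a^2V_j,\qquad
  |V_{j+1}-V_j-\xi_j(z_{j+1})|\le a^2V_j.
\end{equation}
Then $\Ex V_i^p\le V_0^p\exp(9ps+33p^2s^2)$ for all real $p\ge1$ and all $i\le t$.
\end{lemma}

\begin{proof}
Write $V_{j+1}=(1+X_j)V_j$, so that $X_j>-1$ and $|X_j|\le4a$.
Thus $V_i^p\le V_0^pe^{4pat}$, and all expectations below are finite.
If $4pa>1$, this already proves the claim, since then $4pat\le16p^2s^2$.
So assume $4pa\le1$.
Bernoulli's inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give
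\begin{equation}\label{eq:taylor}
  1+pX_j\le(1+X_j)^p\le1+pX_j+p^2X_j^2.
\end{equation}
Put $\phi_j:=V_j^{p-1}\xi_j$, which has $\pi$-mean zero and satisfies $|\phi_j|\le3aV_j^p$.
By \eqref{eq:taylor} and the last condition in \eqref{eq:hyp},
\begin{equation}\label{eq:power}
  V_{j+1}^p\le(1+17p^2a^2)V_j^p+p\,\phi_j(z_{j+1}).
\end{equation}
The number $q_j:=(1+X_j)^{p-1}$ lies between $1$ and $(1+X_j)^p$, so \eqref{eq:taylor} also gives $|q_j-1|\le8pa\le2$.
Hence, everywhere on $\cZ$,
\begin{equation}\label{eq:slow}
  |\phi_{j+1}-\phi_j|=V_j^{p-1}\big|q_j(\xi_{j+1}-\xi_j)+(q_j-1)\xi_j\big|
  \le(9+24p)a^2V_j^p\le33pa^2V_j^p.
\end{equation}

Let $m_j:=\max_{k\le j}\Ex V_k^p$.
If $j<\tau-1$, use $\Ex\phi_j(z_{j+1})\le3am_j$.
Otherwise put $k:=j+1-\tau\ge0$, and apply \eqref{eq:slow} at times $k,\dots,j-1$ and then \eqref{eq:mix}:
\[
  \Ex\phi_j(z_{j+1})\le\Ex\phi_k(z_{k+\tau})+33(\tau-1)pa^2m_j
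  \le\Big(\frac{6a}{\sqrt t}+33(\tau-1)pa^2\Big)m_j.
\]
In both cases, taking expectations in \eqref{eq:power} yields
\[
  m_{j+1}\le m_j\Big(1+33\tau p^2a^2+\frac{6pa}{\sqrt t}+3pa\,\mathbf 1[j<\tau-1]\Big).
\]
Multiplying over $j<t$ and using $\min\{t,\tau\}\le\sqrt{t\tau}$,
\[
  \ln(m_t/m_0)\le33p^2s^2+6pa\sqrt t+3pa\min\{t,\tau\}\le33p^2s^2+9ps.\qedhere
\]
\end{proof}

\section{Analysis of mirror descent}

\subsection{Deterministic analysis}

The one-step inequality is standard \citep[see, e.g.,][]{bt03}; its proof is included for completeness.

\begin{lemma}\label{lem:md}
For every $j<t$, it holds that $\|w_{j+1}-w_j\|\le\eta\|g_{j+1}\|_*$ and
\[
  D_{j+1}\le D_j+\eta\big[\ell_{z_{j+1}}(\wref)-\ell_{z_{j+1}}(w_j)\big]+\tfrac{\eta^2}2\|g_{j+1}\|_*^2.
\]
\end{lemma}

\begin{proof}
Write $(w,w^+,g)$ for $(w_j,w_{j+1},g_{j+1})$, and let $v\in S\cap\operatorname{dom}\psi$.
The definition of $D_\psi$, followed by first-order optimality in \eqref{eq:md} and strong convexity, gives
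\begin{align*}
  D_\psi(v,w^+)-D_\psi(v,w)
  &=\ip{\nabla\psi(w)-\nabla\psi(w^+)}{v-w^+}-D_\psi(w^+,w)\\
  &\le\eta\ip g{v-w^+}-\tfrac12\|w^+-w\|^2
  \ \le\ \eta\ip g{v-w}+\tfrac{\eta^2}2\|g\|_*^2.
\end{align*}
For the first claim, take $v=w$ and use strong convexity.
For the second, take $v=\wref$ and use convexity of the loss.
\end{proof}

\subsection{The Markov case: Theorems~\ref{thm:general} and~\ref{thm:tail}}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $a:=4C\eta$; since $s\le1$, both $a\le1$ and $\eta\sqrt t\le1$.
Define
\begin{align*}
  \xi_j(z)&:=\eta\big[\ell_z(\wref)-\ell_z(w_j)-\cR(\wref)+\cR(w_j)\big],\\
  V_i&:=B_w^2+\sum_{j<i}\Big[\xi_j(z_{j+1})+\tfrac{\eta^2}2\|g_{j+1}\|_*^2\Big].
\end{align*}
These are adapted, and $\xi_j$ has $\pi$-mean zero.
Summing Lemma~\ref{lem:md} gives, for all $0\le i\le t$,
\begin{equation}\label{eq:regret}
  D_i+\eta\sum_{j<i}\big[\cR(w_j)-\cR(\wref)\big]\le D_0+V_i-B_w^2.
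\end{equation}
Each bracket is at least $-\cE(\wref)\ge-D_0/\sqrt t$, so the left side is at least $D_i-D_0$.
Writing $r_i:=\|w_i-\wref\|$ and using $D_0\le B_w^2/16$, it follows that
\[
  V_i\ge\tfrac78B_w^2+\tfrac12r_i^2>0.
\]
In particular $r_i\le\sqrt{2V_i}$, and $(3B_w+r_i)^2\le12B_w^2+4r_i^2\le16V_i$, which means $\eta G(w_i)\le a\sqrt{V_i}$.
By Lemma~\ref{lem:md} and \eqref{eq:grad}, and since $\eta G$ is $\frac14$-Lipschitz,
\[
  \|w_{j+1}-w_j\|\le\eta\|g_{j+1}\|_*\le a\sqrt{V_j},
  \qquad
  \eta G(w_{j+1})\le\tfrac54a\sqrt{V_j}.
\]
The gradient bound gives the third condition in \eqref{eq:hyp}.
The other two follow from \eqref{eq:lip}, applied to $\ell_z$ and to $\cR$:
\[
  |\xi_j(z)|\le2\eta G(w_j)\,r_j\le3aV_j,\qquad
  |\xi_{j+1}(z)-\xi_j(z)|\le2\cdot\tfrac54a\sqrt{V_j}\cdot a\sqrt{V_j}\le3a^2V_j.
\]
By Lemma~\ref{lem:moments} and Markov's inequality for $V_i^p$, for each $i\le t$ and $p\ge1$,
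\[
  \Pr\big[V_i>B_w^2\exp(9s+33ps^2+L/p)\big]\le\delta.
\]
For $p:=1+\sqrt L/(6s)$, the exponent is at most $9s+33s^2+12s\sqrt L$.
A union bound over $1\le i\le t$ and \eqref{eq:regret} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The step size condition says $s\sqrt L\le1/1024$, and $L\ge\ln2$ gives $s\le1/800$.
The exponent in Theorem~\ref{thm:tail} is therefore below $1/32$, and the right side there is at most $D_0+B_w^2/16\le B_w^2/8$.
Divide by $i\eta$.
\end{proof}

\subsection{The realizable case: Theorem~\ref{thm:realizable}}

The proof uses the usual multiplicative Chernoff bound for adapted variables $Y_j\in[0,1]$.
For $\lambda\in\R$, convexity gives $e^{\lambda Y}\le1+(e^\lambda-1)Y$ on $[0,1]$, so the exponential of the left side of \eqref{eq:chernoff} below is a nonnegative supermartingale started at $1$.
By Ville's inequality, such a process ever exceeds $1/\delta$ with probability at most $\delta$.
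Thus, with probability at least $1-\delta$,
\begin{equation}\label{eq:chernoff}
  \lambda\sum_{j<i}Y_{j+1}-(e^\lambda-1)\sum_{j<i}\Ex[Y_{j+1}\mid\cF_j]\le L\qquad\text{for all }i\le t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
Write $b_j:=\ell_{z_{j+1}}(w_j)$.
Apply \eqref{eq:chernoff} to $\ell_{z_{j+1}}(\wref)/C_4$ with $\lambda=1/4$, and to $\min\{b_j,M\}/M$ with $\lambda=-1/2$.
Since $4(e^{1/4}-1)\le5/4$ and $1-e^{-1/2}\ge3/8$, with probability at least $1-2\delta$, for all $i\le t$,
\begin{align}
  \sum_{j<i}\ell_{z_{j+1}}(\wref)&\le\tfrac54i\,\cR(\wref)+4C_4L,\label{eq:upper}\\
  \tfrac38\sum_{j<i}\Ex[\min\{b_j,M\}\mid\cF_j]&\le\tfrac12\sum_{j<i}b_j+ML.\label{eq:lower}
\end{align}
(If $C_4$ or $M$ is zero, the corresponding line is trivial.)
Self-bounding and $\eta\le1/(2\rho)$ give $\frac{\eta^2}2\|g_{j+1}\|_*^2\le\frac\eta2b_j$.
Summing Lemma~\ref{lem:md}, and using \eqref{eq:upper} and $4\eta C_4L\le B_r^2/32$,
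\begin{equation}\label{eq:real}
  D_i+\frac\eta2\sum_{j<i}b_j\le D_0+\eta\sum_{j<i}\ell_{z_{j+1}}(\wref)
  \le\frac{3B_r^2}{32}+\frac54\eta i\,\cR(\wref).
\end{equation}
The last term is at most $5D_0/8\le5B_r^2/128$, so $\|w_i-\wref\|\le B_r$ for all $i\le t$.
By \eqref{eq:grad} and convexity, $\ell_z(w_j)\le M$ for $\pi$-almost every $z$.
The conditional expectations in \eqref{eq:lower} are $\int\min\{\ell_z(w_j),M\}\,d\pi(z)$, and hence equal $\cR(w_j)$ on the present event.
Add $\eta$ times \eqref{eq:lower} to \eqref{eq:real}, and multiply by $8/(3i\eta)$.
\end{proof}

\end{document}
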